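# Dimension-Free Bounds for Ensemble Regret Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenwald, Li and Marks showed that regret matching has expected $\Phi$-regret $O(\sqrt{t\log\mu(\Phi)})$ after $t$ rounds of any bounded online decision problem, where $\mu(\Phi)$ is the largest number of transformations that alter one action. We prove a bound that depends instead on the largest number $k$ of actions altered by one transformation. In the same model, with regret measured on the actions actually played, we obtain expected regret $O(\sqrt{kt}\,\log\log(k+2))$, whatever the number $n$ of actions. For the class of all such transformations, the previous bound was $O(\sqrt{kt\log n})$. In particular, the swap regret of sampled actions falls from $O(\sqrt{nt\log n})$ to $O(\sqrt{nt}\,\log\log n)$, which is impossible if the rewards may react to the agent's play. We also prove a lower bound of $\Omega(\sqrt{kt\log\log k})$, so a power of the iterated logarithm is necessary. Our algorithm simulates an ensemble of learners that satisfy Blackwell's condition on average, and follows one of them chosen at random.

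## 1. Introduction

This paper studies how small an agent can make its expected $\Phi$-regret in an online decision problem (ODP). An ODP is an arbitrary sequence of reward functions on a set of $n$ actions. In each round the agent plays an action and then sees that round's reward function. Its $\Phi$-regret is the most it could have gained by passing all of its actions through a single transformation in the set $\Phi$.

The main theorem of Greenwald, Li and Marks (2006, Theorem 12) concerns regret matching with a polynomial link function of parameter $p>2$. It states that

$$\mathbb E\Big[\max_{\phi\in\Phi}\frac1tR_t^\phi\Big]\le\sqrt{\frac{p-1}{t}}\;\mu(\Phi)^{1/p},\tag{1}$$

where $\mu(\Phi)$ is the maximal activation of $\Phi$. Suppose that $\Phi$ consists of the maps that alter at most $k$ actions. The best choice of $p$ then gives cumulative regret of order $\sqrt{kt\log n}$. To our knowledge, this remains the best published order for long horizons (see Hait et al., 2025). For swap regret, where $k=n$, Ito (2020) proved a matching lower bound using rewards that react to the agent's past actions.

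The rewards in an ODP do not react, and the proof of (1) makes no use of this fact. We show how to use it. If no transformation in $\Phi$ alters more than $k$ actions, our algorithm guarantees

$$\mathbb E\Big[\max_{\phi\in\Phi}\frac1tR_t^\phi\Big]\le103\sqrt{\frac kt}\;\ln\big(16+2\lceil\log_2k\rceil\big)\tag{2}$$

at all times. The right side involves none of $n$, $|\Phi|$ and $\mu(\Phi)$. We also show that its last factor cannot be replaced by anything of smaller order than $\sqrt{\log\log k}$. We do not close the gap between these two powers of $\log\log k$.

An example shows where the saving comes from. Let the rewards be independent coin flips. An agent that draws a fresh uniform action in every round has swap regret of order $\sqrt{nt\log n}$ for large $t$. An agent that draws one uniform action and keeps it has the same marginal distributions, but its swap regret is only $O(\sqrt{t\log n})$. Our algorithm correlates its draws in this spirit while still responding to arbitrary rewards.

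Section 2 fixes the framework. Section 3 defines ensemble regret matching and proves that suitable strategies always exist. Section 4 bounds the regret of the algorithm in terms of a per-round cost. Section 5 bounds this cost to obtain (2), treats reactive rewards for comparison, and proves the lower bound. Earlier work is discussed in Section 6.

## 2. Formal Framework

We use the model of Greenwald et al. (2006), with one new measure of the size of $\Phi$.

### 2.1 Online Decision Problems

Let $A$ be a set of $n\ge2$ actions and $\Delta(A)$ the set of distributions on $A$. A *bounded ODP* is a fixed schedule $r_1,r_2,\ldots$ of functions from $A$ to $[0,1]$. In round $t$ the agent plays a random action $a_t$ and then observes $r_t$.

We let the agent keep private random variables from one round to the next. Such an agent is still an online learning algorithm in the usual sense of a map from histories to $\Delta(A)$. Indeed, one can map each history to the conditional law of $a_t$ given the earlier actions, under the rewards in that history. On every fixed schedule this gives the same law for the sequence of actions.

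### 2.2 Action Transformations

An *action transformation* is a map $\phi:A\to\Delta(A)$. It *alters* $a$ if $\phi(a)(a)<1$. The maximal activation $\mu(\Phi)$ is the maximum, over $a$, of the number of $\phi\in\Phi$ that alter $a$.

**Definition 1** *The **maximal displacement** of a finite set $\Phi$ of transformations is*

$$\nu(\Phi)=\max_{\phi\in\Phi}\sum_{a\in A}\big(1-\phi(a)(a)\big).$$

Thus $\nu(\Phi)\le n$, and $\nu(\Phi)\le k$ if every member of $\Phi$ alters at most $k$ actions. Let $\Phi_k$ be the set of deterministic maps that alter at most $k$ actions. Then $\Phi_1=\Phi_{\rm INT}$ defines internal regret, and $\Phi_n=\Phi_{\rm SWAP}$ defines swap regret. We have $\nu(\Phi_k)=k$, whereas $\mu(\Phi_k)\ge(n-1)^k$. From now on, $k$ is an integer with $1\le k\le n$.

### 2.3 The Regret Matrix

Let $\rho(a,r)$ be the $A\times A$ matrix with entries $r(b)-r(a)$ in row $a$ and zeros elsewhere. The cumulative regret matrix and the cumulative $\phi$-regret are

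$$R_t=\sum_{\tau\le t}\rho(a_\tau,r_\tau),\qquad R_t^\phi=\sum_{a,b}\phi(a)(b)\,R_t(a,b).$$

For $p\in\mathbb R_+^A$ write $|p|=\sum_bp_b$, and let $\Sigma=\{p\in\mathbb R^A_+:|p|\le1\}$. Let $K$ be the set of matrices $P$ with zero diagonal whose rows $P_a$ lie in $\Sigma$ and satisfy $\sum_a|P_a|\le k$. Define the subadditive function

$$\operatorname{Reg}(X)=\max_{P\in K}\langle P,X\rangle.$$

**Lemma 2** *If $\nu(\Phi)\le k$, then $\max_{\phi\in\Phi}R_t^\phi\le\operatorname{Reg}(R_t)$. Equality holds for $\Phi=\Phi_k$.*

**Proof** The diagonal of $R_t$ is zero, and the off-diagonal part of each $\phi\in\Phi$ lies in $K$. Moreover, $\operatorname{Reg}(R_t)$ is the sum of the $k$ largest row maxima of $R_t$, which a member of $\Phi_k$ attains. ■

**Lemma 3** *An agent that plays the actions in cyclic order has $\operatorname{Reg}(R_t)\le\sqrt{kt}+kt/n$.*

**Proof** Any $k$ actions are played at most $\min\{t,\,k+kt/n\}$ times in total, and $\min\{t,k\}\le\sqrt{kt}$. ■

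### 2.4 Row Functions

Our link function is built from concave functions of the rows of $P$. Set

$$J=16+2\lceil\log_2k\rceil,\qquad Q=2^J,\qquad L=\ln J.$$

With $j=\lceil\log_2k\rceil$ we have $J^3=2^{12}(1+j/8)^3\le2^{12+j}$. Hence

$$Q\ge16kJ^3,\qquad L\ge2.7.\tag{3}$$

Define $\sigma:[0,1]\to\mathbb R$ and $S:\Sigma\to\mathbb R$ by

$$\sigma(0)=0,\qquad\sigma'(x)=1+\int_x^1\frac{dy}{y+\sqrt{y/Q}},\qquad S(p)=\sum_b\sigma(p_b).$$

The function $S$ is an entropy whose slope at zero has been made finite. Since $\sigma'(0)=1+2\ln(1+\sqrt Q)\le J$ and $\sigma'(x)\le1+\ln(1/x)$,

$$x\le\sigma(x)\le x\min\{J,\;2+\ln(1/x)\}.\tag{4}$$

For $\theta\in[1,J]$ let

$$h_\theta(p)=|p|\big(\ln\theta-|p|\big)+\frac{S(p)}\theta,\qquad h(p)=\min_{\theta\in[1,J]}h_\theta(p).$$

For $p\ne0$ the minimum is at $\theta=S(p)/|p|$, so $h(p)=|p|\ln(S(p)/|p|)+|p|(1-|p|)$. It follows that

$$0\le h(p)\le(L+1)|p|,\qquad0\le h_1(p)\le J|p|.\tag{5}$$

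For a differentiable concave function $f$, put $B_f(p',p)=f(p)+\langle\nabla f(p),p'-p\rangle-f(p')\ge0$. Finally, let

$$W(p)=\frac{4J}{\sqrt Q}\sum_b\sqrt{p_b},\qquad V(p)=4+20S(p)+W(p).$$

**Lemma 4** *The functions $h_\theta$ and $h$ are concave and continuously differentiable on $\Sigma$. For all $p,p'\in\Sigma$, $\theta\in[1,J]$ and $\beta\ge n/k$,*

$$\|p'-p\|_1-\beta B_{h_\theta}(p',p)\le\frac{4+20\theta|p|+W(p)}\beta,\tag{6}$$

$$\|p'-p\|_1-\beta B_h(p',p)\le\frac{V(p)}\beta.\tag{7}$$

**Proof** See Appendix A.

## 3. Ensemble Regret-Matching Algorithms

The agent simulates a finite set $\Omega$ of *copies*, each with its own actions and regret matrix. We write $\operatorname{avg}_s$ for the uniform average over $s\in\Omega$. A *profile* $q$ gives each copy a mixed strategy $q^s\in\Delta(A)$. Its *mean* is $\bar q=\operatorname{avg}_sq^s$.

### 3.1 The Averaged Blackwell Condition

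**Definition 5** *Let $P=(P^s)_{s\in\Omega}\in K^\Omega$. A profile $q$ is **balanced** for $P$ if, for every $f:A\to\mathbb R$,*

$$\operatorname{avg}_s\sum_{a,b}q^s_aP^s_{ab}\big(f(b)-f(a)\big)=0.\tag{8}$$

With one copy, this is the fixed-point condition of ordinary regret matching. With many copies it is much weaker, and it leaves us free to choose which copies play which actions.

### 3.2 The Algorithm

Each copy has its own ranking of the actions. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{n,Q\}$ elements, and identify $A$ with a subset of $\mathbb F$. Fix a map $\chi:\mathbb F\to\{1,\ldots,Q\}$ with fibers of equal size. Take $\Omega=\mathbb F^2$, and define the *rank* of $a$ in the copy $s=(s_1,s_2)$ by

$$\xi^s_a=\chi(s_1a+s_2).$$

For uniformly random $s$, the ranks are uniform on $\{1,\ldots,Q\}$ and pairwise independent.

For $u\in[0,2J]^A$ and $P\in K^\Omega$, define weights $v^s_a=1+e^{u_a}/\xi^s_a$ and

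$$\mathcal L(P,u)=\operatorname{avg}_s\sum_a\left[v^s_a\Big(h(P^s_a)+\sum_b\frac{P^s_{ab}}{1+u_b}\Big)+\frac{|P^s_a|}{1+u_a}\right].$$

A row of large weight is strongly regularized, so its action is cheap to play. When we minimize over $u$, the terms containing $1/(1+u_b)$ pass weight from a row to the actions at which it points.

Let $\Psi(P)=\min_u\mathcal L(P,u)$. At $u=0$ all weights are at most 2, so (3) and (5) give

$$0\le\Psi(P)\le k(2L+5)\le4kL.\tag{9}$$

For a family $X=(X^s)$ of matrices and $\beta>0$, the *potential* is

$$G_\beta(X)=\max_{P\in K^\Omega}\;\min_{u\in[0,2J]^A}\Big\{\operatorname{avg}_s\langle P^s,X^s\rangle+\beta\,\mathcal L(P,u)\Big\}.\tag{10}$$

The objective is continuous, and it is concave in $P$. It is convex in $u$ because $e^{u_a}$, $1/(1+u_b)$ and their product are log-convex. Both domains are compact and convex, so a saddle point $(P,u)$ exists. Its first component is a subgradient of $G_\beta$ at $X$ for the averaged inner product, and it serves as our link function.

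Given $(P,u)$, the *cost* of a profile is

$$\operatorname{cost}(q)=\operatorname{avg}_s\sum_aq^s_a\frac{V(P^s_a)}{v^s_a}.$$

**Algorithm 1** EnsembleRegretMatching($k$)

1. Set $t_0=\lfloor n^2/k\rfloor$ and $\beta_t=13\sqrt{t/k}$. In rounds $1,\ldots,t_0$, play the actions in cyclic order.
2. Set $X^s_{t_0}=0$ for all $s$. Draw $s^*$ uniformly from $\Omega$.
3. In each round $t>t_0$:
   - Find a saddle point $(P,u)$ of (10) for $X=X_{t-1}$ and $\beta=\beta_t$.
   - Among the profiles balanced for $P$, choose one, $q$, of least cost.
   - Draw $a^s_t\sim q^s$ for every copy $s$, and play $a_t=a^{s^*}_t$.
   - Observe $r_t$, and set $X^s_t=X^s_{t-1}+\rho(a^s_t,r_t)$ for every $s$.

Ties are broken by a fixed rule that does not involve $s^*$.

### 3.3 Complexity

Since $Q=O(k^2)$, there are $O(n^2+k^4)$ copies. A round requires one convex–concave saddle-point problem in $O(|\Omega|n^2)$ variables and one linear program in $|\Omega|n$ variables. These sizes are polynomial in $n$ and do not depend on $|\Phi|$. The analysis assumes that both problems are solved exactly. We have not tried to optimize running time or constants.

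### 3.4 The Ensemble Matching Theorem

We first show that a given mean can be realized by copies that play actions of small rank.

**Lemma 6** *If the support of $\bar q\in\Delta(A)$ has at most $Q$ elements, then some profile with mean $\bar q$ satisfies*

$$\sum_{a:\bar q_a>0}\operatorname{avg}_s\frac{q^s_a\,\xi^s_a}{Q\,\bar q_a}\le J.$$

**Proof** See Appendix B.

Given $P\in K^\Omega$, put $\lambda_a=\operatorname{avg}_s|P^s_a|$. Call $a$ *heavy* if $\lambda_a\ge1/J$, and *light* otherwise. Let $H$ be the set of heavy actions. Since $\sum_a\lambda_a\le k$, we have $|H|\le kJ\le Q$.

**Theorem 7 (Ensemble Matching Theorem)** *For every $P\in K^\Omega$ there is a balanced profile such that*

$$q^s_a=\bar q_a\quad\text{for every copy $s$ and every light action $a$},\tag{11}$$

$$\sum_{a\in H:\,\bar q_a>0}\operatorname{avg}_s\frac{q^s_a\,\xi^s_a}{Q\,\bar q_a}\le J.\tag{12}$$

**Proof** For $\bar q\in\Delta(A)$, let $\Gamma(\bar q)$ be the set of profiles with mean $\bar q$ that satisfy (11) and (12). This set is convex.

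It is also nonempty. If $\bar q(H)=0$, let every copy play $\bar q$. Otherwise, apply Lemma 6 to $\bar q$ conditioned on $H$, multiply the resulting strategies by $\bar q(H)$, and complete them using (11). The multiplication does not change the sum in (12).

Each term of (12) is nonnegative, is continuous where $\bar q_a>0$, and is absent where $\bar q_a=0$. The sum is therefore lower semicontinuous, so $\Gamma$ has a closed graph.

Define a linear map $\mathcal M$ from profiles to $\Delta(A)$ by

$$\mathcal M(q)_b=\operatorname{avg}_s\Big[q^s_b\big(1-|P^s_b|\big)+\sum_aq^s_aP^s_{ab}\Big].$$

The correspondence $\bar q\mapsto\mathcal M(\Gamma(\bar q))$ has nonempty convex values. Its graph is closed because the set of profiles is compact. Kakutani's fixed-point theorem gives $\bar q$ and $q\in\Gamma(\bar q)$ with $\mathcal M(q)=\bar q$. This equation is (8) for the indicator function of each action, and hence for every $f$. ■

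## 4. A General Bound on Ensemble Regret Matching

In this section we show that the cost controls the growth of the potential. The end of the proof is the only point in the upper bound that requires a fixed schedule.

**Theorem 8** *Suppose that every profile chosen by Algorithm 1 has cost at most $C$. Then, in every bounded ODP and for all $t\ge1$,*

$$\mathbb E[\operatorname{Reg}(R_t)]\le2\sqrt{kt}+4kL\beta_t+\sum_{\tau=1}^t\frac C{\beta_\tau}.$$

**Proof** For $t\le t_0$, Lemma 3 gives $\operatorname{Reg}(R_t)\le2\sqrt{kt}$. Now let $t>t_0$, so that $\beta=\beta_t\ge n/k$. Write $X=X_{t-1}$ and $\rho^s=\rho(a^s_t,r_t)$, and let $(P,u)$ be the saddle point of round $t$.

For this $u$, the family $P$ maximizes the objective of (10), whose only nonlinear terms in $P$ are those containing $h$. First-order optimality gives, for every $\tilde P\in K^\Omega$,

$$\operatorname{avg}_s\langle\tilde P^s,X^s\rangle+\beta\mathcal L(\tilde P,u)\le G_\beta(X)-\beta\operatorname{avg}_s\sum_av^s_aB_h(\tilde P^s_a,P^s_a).\tag{13}$$

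The matrix $\rho^s$ vanishes outside row $a=a^s_t$, and its entries lie in $[-1,1]$. By (7), with $\beta v^s_a$ in place of $\beta$,

$$\langle\tilde P^s,\rho^s\rangle\le\langle P^s,\rho^s\rangle+\beta v^s_aB_h(\tilde P^s_a,P^s_a)+\frac{V(P^s_a)}{\beta v^s_a}.\tag{14}$$

Average (14) over $s$, add (13), and maximize over $\tilde P$. Since $B_h\ge0$, we obtain

$$G_\beta(X_t)\le G_\beta(X)+\operatorname{avg}_s\langle P^s,\rho^s\rangle+\frac1\beta\operatorname{avg}_s\frac{V(P^s_{a^s_t})}{v^s_{a^s_t}}.$$

Condition on the earlier rounds. The second term on the right has mean zero, by (8) with $f=r_t$. The third has mean at most $C/\beta$.

By (9), we also have $G_{\beta_t}\le G_{\beta_{t-1}}+4kL(\beta_t-\beta_{t-1})$ and $G_{\beta_{t_0}}(0)\le4kL\beta_{t_0}$. Induction therefore gives

$$\mathbb E[G_{\beta_t}(X_t)]\le4kL\beta_t+\sum_{\tau=t_0+1}^t\frac C{\beta_\tau}.$$

Because the schedule is fixed, $X_t$ is independent of $s^*$. Since $\Psi\ge0$,

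$$\mathbb E[\operatorname{Reg}(X_t^{s^*})]=\mathbb E[\operatorname{avg}_s\operatorname{Reg}(X_t^s)]\le\mathbb E[G_{\beta_t}(X_t)].$$

The result follows from $R_t=R_{t_0}+X_t^{s^*}$ and subadditivity. ■

## 5. Bounds in Terms of Maximal Displacement

We now show that the profile of Theorem 7 has cost $O(L)$. We then examine how far the resulting bound could be improved.

### 5.1 Upper Bound for Online Decision Problems

Fix a saddle point $(P,u)$ and a profile $q$ given by Theorem 7. Define a measure $F$ on triples $(s,a,b)$ by

$$F(s,a,b)=q^s_aP^s_{ab}/|\Omega|.$$

Its total mass is at most one. By (8), the coordinates $a$ and $b$ have the same marginal under $F$. In particular, $\bar q_a>0$ and $\bar q_b>0$ on the support of $F$.

The first lemma controls the very small entries of $P$. It is the reason that $n$ does not appear in the bound.

**Lemma 9** *A balanced profile satisfying (11) has $\operatorname{avg}_s\sum_aq^s_aW(P^s_a)\le1$.*

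**Proof** By the Cauchy–Schwarz inequality and the equality of the marginals,

$$\Big(\operatorname{avg}_s\sum_{a,b}q^s_a\sqrt{P^s_{ab}}\Big)^2\le\Big(\operatorname{avg}_s\sum_{a,b}q^s_a\bar q_b\Big)\int\frac{dF}{\bar q_b}=\int\frac{dF}{\bar q_a}.$$

A heavy action $a$ contributes at most $1\le J\lambda_a$ to the last integral. By (11), a light action contributes at most $\lambda_a$. The integral is thus at most $kJ$, and $4J\sqrt{kJ/Q}\le1$ by (3). ■

The second lemma records what the minimization over $u$ achieves.

**Lemma 10** *If $u_b<2J$, then*

$$\lambda_b+\operatorname{avg}_s\sum_av^s_aP^s_{ab}\le J^5e^{u_b}/Q.\tag{15}$$

*Moreover, every heavy action $b$ satisfies $e^{u_b}/Q\ge J^{-6}$.*

**Proof** If $u_b<2J$, then $\partial\mathcal L/\partial u_b\ge0$. Written out, this is

$$\frac{\lambda_b+\operatorname{avg}_s\sum_av^s_aP^s_{ab}}{(1+u_b)^2}\le\operatorname{avg}_s\frac{e^{u_b}}{\xi^s_b}\Big(h(P^s_b)+\sum_c\frac{P^s_{bc}}{1+u_c}\Big).$$

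The factor in large parentheses is at most $L+2\le J$. Also $\operatorname{avg}_s1/\xi^s_b\le(1+\ln Q)/Q\le J/Q$, and $(1+u_b)^2\le J^3$. This proves (15).

For heavy $b$, the second claim follows from (15) when $u_b<2J$. When $u_b=2J$, we have $e^{u_b}/Q\ge e^J\ge1$. ■

A single row can have $S(P^s_a)$ of order $J$. The next lemma shows that the weighted average over the rows played is only of order $\ln J$.

**Lemma 11** $\displaystyle\operatorname{avg}_s\sum_aq^s_a\frac{S(P^s_a)}{v^s_a}\le16L.$

**Proof** Write $\ln^+x=\max\{0,\ln x\}$. Since $F$ has mass at most one, Jensen's inequality gives, for every $Z\ge0$,

$$\int\ln^+Z\,dF\le\ln\Big(1+\int Z\,dF\Big).\tag{16}$$

Define

$$w_b=1+\frac{e^{u_b}}Q,\qquad z_b=\min\Big\{J,\ln\frac{w_b}{\bar q_b}\Big\},\qquad y^s_a=\min\{J,\ln v^s_a\},$$

with $z_b=J$ if $\bar q_b=0$. Both $z_b$ and $y^s_a$ lie in $[0,J]$.

*Step 1: reduction to two integrals.* We claim that $\sigma(x)\le x(2+z_b)+\bar q_b$ for all $x\in[0,1]$. If $z_b=J$, this is immediate from (4). Otherwise it follows from (4) and

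$$\ln\frac1x=z_b+\ln\frac{\bar q_b}{w_bx}\le z_b+\frac{\bar q_b}x.$$

Summing over $b$ gives $S(p)\le3+\sum_bp_bz_b$. Furthermore, $z_b/v^s_a\le1+(z_b-y^s_a)^+$, because $v^s_a\ge\max\{1,y^s_a\}$. The left side of the lemma is therefore at most

$$4+\int(z_b-y^s_a)^+dF=4+\int(z_a-y^s_a)\,dF+\int(y^s_a-z_b)^+dF.\tag{17}$$

The equality uses $x^+=x+(-x)^+$ and the balance condition $\int z_b\,dF=\int z_a\,dF$.

*Step 2: the first integral on the right of (17).* By (11), the triples with $a$ light have mass $\sum_{a\notin H}\bar q_a\lambda_a\le1/J$. They contribute at most 1.

For heavy $a$, Lemma 10 gives $w_a\le2J^6e^{u_a}/Q$. Since $v^s_a\ge e^{u_a}/\xi^s_a$,

$$z_a-y^s_a\le\ln^+\frac{w_a}{\bar q_av^s_a}\le\ln^+\frac{2J^6\xi^s_a}{Q\bar q_a}.$$

By (16), (12) and $|P^s_a|\le1$, the heavy actions contribute at most $\ln(1+2J^7)\le8L$.

*Step 3: the second integral.* The integrand vanishes unless $z_b<J$. In that case $w_b<e^J$, so $u_b<2J$ and (15) applies. The integrand is then at most $\ln^+(v^s_a\bar q_b/w_b)$. Using $q^s_a\le1$, we get

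$$\int_{z_b<J}\frac{v^s_a\bar q_b}{w_b}\,dF\le\sum_{b:z_b<J}\frac{\bar q_b}{w_b}\operatorname{avg}_s\sum_av^s_aP^s_{ab}\le J^5.$$

By (16), the second integral is at most $\ln(1+J^5)\le6L$.

Altogether, (17) is at most $5+14L\le16L$. ■

**Theorem 12** *Let $\Phi$ be a finite set of action transformations with $\nu(\Phi)\le k$. In every bounded ODP, and for all $t\ge1$, Algorithm 1 satisfies*

$$\mathbb E\Big[\max_{\phi\in\Phi}\frac1tR^\phi_t\Big]\le103\sqrt{\frac kt}\;\ln\big(16+2\lceil\log_2k\rceil\big).$$

**Proof** By Lemmas 9 and 11 and $v^s_a\ge1$, the profile of Theorem 7 has cost at most $4+320L+1\le322L$. The profile chosen by the algorithm costs no more. Theorem 8 and $\sum_{\tau\le t}\tau^{-1/2}\le2\sqrt t$ give

$$\mathbb E[\operatorname{Reg}(R_t)]\le\Big(2+52L+\frac{644}{13}L\Big)\sqrt{kt}\le103L\sqrt{kt}.$$

Apply Lemma 2 and divide by $t$. ■

### 5.2 Upper Bound for Reactive Rewards

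Call the rewards *reactive* if $r_t$ may depend on $a_1,\ldots,a_{t-1}$. The dependence on $n$ can be removed in this setting too, at a higher price in $k$.

**Theorem 13** *There is an algorithm such that, for all reactive rewards in $[0,1]$, all finite $\Phi$ with $\nu(\Phi)\le k$, and all $t\ge1$,*

$$\mathbb E\Big[\max_{\phi\in\Phi}\frac1tR^\phi_t\Big]\le17\sqrt{\frac{kJ}t}.$$

**Proof** Set $t_0=\lfloor Jn^2/k\rfloor$ and $\beta_t=7\sqrt{t/(kJ)}$. Play cyclically through round $t_0$. By Lemma 3, the regret at any time $t\le t_0$ is at most $2\sqrt{kJt}$.

Afterwards $\beta_t\ge n/k$. Use a single copy with all weights equal to one, and replace $\mathcal L$ in (10) by $\sum_ah_1(P_a)$, which lies in $[0,kJ]$ by (5). Play a stationary distribution of the stochastic matrix whose off-diagonal part is the maximizer $P$. This profile is balanced and satisfies (11).

Repeat the potential argument of Theorem 8, using (6) with $\theta=1$ in place of (7). By Lemma 9, the cost of each round is at most $4+20+1=25$. Each step is conditional on the past and there is only one copy, so reactive rewards are allowed. The expected regret is at most

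$$2\sqrt{kJt}+kJ\beta_t+\sum_{\tau\le t}\frac{25}{\beta_\tau}\le17\sqrt{kJt}.\qquad■$$

Ito (2020) showed that reactive rewards force expected swap regret $\Omega(\sqrt{nt\log n})$, for horizons between constant multiples of $n\log n$ and $n^{3/2}/\log n$. Taking $n=k$ shows that Theorem 13 has the optimal dependence on $k$. It also shows that Theorem 12 cannot be extended to reactive rewards.

### 5.3 A Lower Bound

One might hope to reduce the bound of Theorem 12 to $O(\sqrt{k/t})$. We show that no algorithm can do so.

The construction uses an ordered tree of height $\ell\ge2$ with $M$ leaves, all at height 0. A node at height $i$ has $d_i$ children, where

$$d_i=\lceil\sqrt{i+1}\,\rceil\quad(1\le i<\ell),\qquad1\le d_\ell\le\lceil\sqrt{\ell+1}\,\rceil.$$

Each node $x$ at height $i\ge1$ owns a *pool* $U_x$ of $(4i^2)^{d_i-1}$ actions. The pool of a leaf is a single action, which we identify with the leaf. The action set $A$ is the disjoint union of the pools and a cube $\mathcal C=\{-1,1\}^D$. Put

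$$\alpha_i=\min\{1,(i+1)^2/\ell\},\qquad 0\le i\le\ell.$$

**Lemma 14** *There are absolute constants $c_1>0$ and $k_0$ such that, for every $k\ge k_0$, the tree and $D$ can be chosen with*

$$2^D+\sum_x\alpha_{\operatorname{height}(x)}|U_x|\le k,\qquad|A|\le k\ln k,\qquad MD\le k\ln^2k,\qquad\frac{MD}{\ell^2}\ge c_1k\ln\ln k.$$

**Proof** See Appendix C.

**Theorem 15** *There is an absolute constant $c>0$ with the following property. For every $k\ge k_0$ there is a set of at most $k\ln k$ actions such that, for every algorithm and every $T\ge k\ln^2k$, some bounded ODP forces*

$$\mathbb E\Big[\max_{\phi\in\Phi_k}\frac1TR^\phi_T\Big]\ge c\sqrt{\frac{k\ln\ln k}T}.$$

**Proof** Take the action set of Lemma 14. We construct a random transformation $\phi$ and a random schedule, both independent of the agent's randomness. In each round, every action will have conditional expected $\phi$-regret at least a common value $\delta_t$.

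*The rounds.* Let $m=\lfloor T/(MD)\rfloor$, so that $m\ge T/(2MD)$. There is one phase for each leaf, in left-to-right order. Each phase consists of $D$ blocks of $m$ rounds. Any remaining rounds have zero rewards.

Draw independent fair signs $\epsilon_t$. For a leaf $x$, define $c_x\in\mathcal C$ by letting $c_{x,j}$ be the sign of the sum of the $\epsilon_t$ in block $j$ of the phase of $x$. Ties give $+1$.

*The transformation.* Independently for each node $x$ at height $i\ge1$, and independently of the signs, draw a uniformly random chain

$$U_x=U_x^1\supset U_x^2\supset\cdots\supset U_x^{d_i}\supset U_x^{d_i+1}=\emptyset,\qquad|U_x^e|=(4i^2)^{d_i-e}\quad(1\le e\le d_i).$$

The *key* of $x$ is the single element of $U_x^{d_i}$. The key of a leaf is the leaf itself. The transformation $\phi$ makes the following moves, and otherwise leaves an action in place.

- An action in $\mathcal C$ moves to the key of the root with probability 1.
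- An action in $U^e_x\setminus U^{e+1}_x$ moves to the key of the $e$th child of $x$ with probability $\alpha_i$.
- A leaf $x$ moves to $c_x$ with probability $\alpha_0=1/\ell$.

By Lemma 14, every realization satisfies $\nu(\{\phi\})\le k$.

*The filtration.* During the phase of a leaf, consider the path from the root to that leaf. If the path passes from $x$ to its $e$th child, call $U^e_x$ the *live set* of $x$. The live set of the current leaf is its pool. Every node on the path has its key in its live set.

Let $\mathcal F_t$ be generated by the agent's randomness, the signs $\epsilon_1,\ldots,\epsilon_{t-1}$, and the live sets of all phases up to and including that of round $t$. Let $U^e_x$ be live at height $i\ge1$. Given $\mathcal F_t$, each of its elements belongs to $U^{e+1}_x$ with probability at most $1/(4i^2)$.

*Hitting times.* Regard $\bar\phi_t=\mathbb E[\phi\mid\mathcal F_t]$ as the transition matrix of a Markov chain on $A$. Let $g_t(a)$ be the expected time for this chain to reach the current leaf from $a$.

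From $\mathcal C$, the chain enters the live set of the root in one step. It then descends one height at a time, waiting an expected time $1/\alpha_i$ at height $i$, and finally returns to $\mathcal C$. Such a lap has expected length

$$1+\sum_{i=0}^\ell\frac1{\alpha_i}\le1+(\ell+1)+2\ell\le4\ell.$$

With probability at least $1-\sum_i1/(4i^2)\ge1/2$, the descent stays in the live sets and so visits the current leaf. Hence $g_t\le8\ell$ on $\mathcal C$. From any other action the chain reaches $\mathcal C$ in expected time at most $4\ell$. Therefore

$$0\le g_t(a)\le12\ell\quad\text{for all }a\in A.\tag{18}$$

*The rewards.* Suppose that round $t$ lies in block $j$ of the phase of the leaf $x$. Put

$$\gamma_t=\mathbb E[c_{x,j}\,\epsilon_t\mid\mathcal F_t],\qquad\delta_t=\frac{\gamma_t}{52\ell}.$$

Since $c_{x,j}$ is nondecreasing in $\epsilon_t$, we have $0\le\gamma_t\le1$. Define

$$r_t(b)=\frac12-\delta_tg_t(b)+\begin{cases}b_j\epsilon_t/4&\text{if }b\in\mathcal C,\\0&\text{otherwise.}\end{cases}$$

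By (18), the rewards lie in $[0,1]$. They are functions of the signs and the chains of sets alone. The earlier rewards, and hence $a_t$, are $\mathcal F_t$-measurable.

*The regret in one round.* For $a\in A$ let $\Delta_t(a)=\sum_b\phi(a)(b)r_t(b)-r_t(a)$. If $a\ne x$, then $\epsilon_t$ is independent of $\mathcal F_t$ and $\phi(a)$ jointly, so the terms containing $\epsilon_t$ have conditional mean zero. The first-step equation for hitting times gives

$$\mathbb E[\Delta_t(a)\mid\mathcal F_t]=\delta_t\Big(g_t(a)-\sum_b\bar\phi_t(a)(b)\,g_t(b)\Big)=\delta_t.$$

For $a=x$ we have $r_t(x)=1/2$, and (18) gives

$$\mathbb E[\Delta_t(x)\mid\mathcal F_t]\ge\frac1\ell\Big(\frac{\gamma_t}4-12\ell\delta_t\Big)=\delta_t.$$

It follows that $\mathbb E[R^\phi_T]\ge\sum_t\mathbb E[\delta_t]$.

*The total regret.* Let $Z$ be the sum of the signs in one block. Over that block, $\sum_t\mathbb E[\gamma_t]=\mathbb E|Z|$. Since $\mathbb EZ^2=m$ and $\mathbb EZ^4\le3m^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{m/3}$. Therefore

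$$\mathbb E[R^\phi_T]\ge\frac{MD\sqrt{m/3}}{52\ell}\ge\frac{\sqrt{MDT}}{128\,\ell}\ge\frac{\sqrt{c_1}}{128}\sqrt{kT\ln\ln k}.$$

By Lemma 2, $R^\phi_T$ never exceeds the $\Phi_k$-regret. The schedule is independent of the agent's randomness, so some realization of it forces at least this much expected $\Phi_k$-regret. ■

### 5.4 Summary of Bounds

Table 1 compares the orders of the bounds on expected cumulative regret. Logarithms and iterated logarithms are read as being at least one.

Table 1: Upper bounds on the regret of sampled actions.

| Transformations | Bound (1), optimized | Reactive rewards (Theorem 13) | ODPs (Theorem 12) |
|---|---|---|---|
| $\nu(\Phi)\le k$ | $\sqrt{t\log\mu(\Phi)}$ | $\sqrt{kt\log k}$ | $\sqrt{kt}\,\log\log k$ |
| $\Phi_k$ | $\sqrt{kt\log n}$ | $\sqrt{kt\log k}$ | $\sqrt{kt}\,\log\log k$ |
| $\Phi_{\rm INT}$ | $\sqrt{t\log n}$ | $\sqrt t$ | $\sqrt t$ |
| $\Phi_{\rm SWAP}$ | $\sqrt{nt\log n}$ | $\sqrt{nt\log n}$ | $\sqrt{nt}\,\log\log n$ |

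For $\Phi_k$, Theorem 12 improves on (1) by a factor of order $\sqrt{\log n}/\log\log k$. This tends to infinity with $n$, uniformly in $k$. By Theorem 15, the best coefficient of $\sqrt t$ that depends only on $k$ lies between $\sqrt{k\log\log k}$ and $\sqrt k\log\log k$, up to constants.

When $\log\mu(\Phi)$ is small compared with $\nu(\Phi)$, as for external regret, (1) remains the better bound. Also, Theorem 15 uses more than $k$ actions, so it does not show that an iterated logarithm is needed for swap regret itself.

## 6. Related Work

Results in this area differ in whether regret is measured on sampled actions or on mixed strategies, and in whether the rewards may react.

**Regret Matching** The fixed-point approach rests on Blackwell (1956). It was developed by Foster and Vohra (1999), Hart and Mas-Colell (2000), and Greenwald and Jafari (2003). Section 4 follows the potential method of Cesa-Bianchi and Lugosi (2003), Gordon (2005), and Greenwald et al. (2006). Running a regularized learner over a convex set of transformations is the approach of Gordon, Greenwald and Marks (2008). To these we add the averaged Blackwell condition and the adjustable weights that exploit it.

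**Sparse Transformations** The closest upper bounds are those of Lu, Sun and Zhang (2025) and Hait et al. (2025). Lu et al. use the number of altered actions as a measure of complexity, and Definition 1 is a fractional form of their parameter. Hait et al. obtain $O(\sqrt{kt\log n})$ for mixed strategies. Both papers handle all $k$ simultaneously and also cover nearly constant maps, whereas our algorithm takes $k$ as input. By Jensen's inequality, Theorem 12 also holds for the mixed strategies given by the marginal laws of our agent's actions.

**Swap Regret** The rate $O(\sqrt{nt\log n})$ comes from the reductions of Stoltz and Lugosi (2005) and Blum and Mansour (2007). The lower bounds of Blum and Mansour and of Ito (2020) use sampled actions and reactive rewards. Together with Ito's bound, Theorem 12 shows that the optimal coefficient of $\sqrt t$ has a different order for fixed and for reactive rewards.

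Dagan et al. (2024) and Peng and Rubinstein (2024) give mixed-strategy algorithms that improve on the classical rate for horizons up to about $n\operatorname{polylog}n$. They also prove lower bounds for fixed schedules. At long horizons, that of Dagan et al. is $\sqrt{nt}/\operatorname{polylog}n$. The left-to-right traversal of a tree in Theorem 15 is borrowed from these two papers. We combine it with nested pools and rewards defined by hitting times.

**Correlated Sampling** Coordinating samples through shared random ranks is the idea behind min-wise hashing (Broder et al., 2000) and the rounding scheme of Kleinberg and Tardos (2002). Lemma 6 is a variant with exact marginals and pairwise independent ranks. Reusing one random draw against a fixed schedule is familiar from Kalai and Vempala (2005).

## 7. Conclusion

We have bounded the expected $\Phi$-regret of sampled actions in terms of the maximal displacement of $\Phi$ alone. In ODPs, the best such bound has order $\sqrt{kt}\,(\log\log k)^{\Theta(1)}$. With reactive rewards it has order $\sqrt{kt\log k}$.

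Two questions remain open. The first is the exact exponent of $\log\log k$, which lies between $1/2$ and $1$. The second is whether the swap regret of sampled actions in ODPs requires any factor beyond $\sqrt{nt}$.

## A. Row Functions

**Proof of Lemma 4** The function $\sigma'$ is continuous and decreasing on $[0,1]$. Hence $S$ and $h_\theta$ are concave and continuously differentiable, and

$$B_{h_\theta}(p',p)=(|p'|-|p|)^2+B_S(p',p)/\theta.\tag{19}$$

As a minimum of concave functions, $h$ is concave.

Let $\theta(p)=S(p)/|p|$ for $p\ne0$, and let $\theta(0)=\sigma'(0)$. Then $\theta(\cdot)$ is continuous on $\Sigma$. Differentiation shows that, for $p\ne0$, the gradient of $h$ at $p$ equals that of $h_\theta$ with $\theta=\theta(p)$. This expression extends continuously to $p=0$, so $h$ is continuously differentiable on $\Sigma$.

Thus $h_{\theta(p)}$ lies above $h$ and has the same value and gradient at $p$. It follows that $B_h(p',p)\ge B_{h_{\theta(p)}}(p',p)$. Since $\theta(p)|p|=S(p)$, inequality (7) follows from (6).

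To prove (6), write $d_b=|p'_b-p_b|$, $d=\sum_bd_b$ and $B=B_{h_\theta}(p',p)$. We may assume $\beta B<d$, and it suffices to bound $d$ by the right side of (6).

- **Case 1: $d>4|p|$.** Since $d\le|p|+|p'|$, we have $|p'|-|p|\ge d-2|p|>d/2$. By (19), $B\ge d^2/4$. Hence $d<4/\beta$.

- **Case 2: $d\le4|p|$.** The function $-\sigma''(y)=1/(y+\sqrt{y/Q})$ is decreasing. With $x_b=p_b+d_b$, it follows that

$$B_S(p',p)\ge\sum_{b:d_b>0}\frac{d_b^2}{2\big(x_b+\sqrt{x_b/Q}\big)}.$$

  Since $\sum_b\sqrt{x_b}\le\sum_b\sqrt{p_b}+\sqrt{nd}$, the Cauchy–Schwarz inequality gives

$$d^2\le2B_S(p',p)\Big(5|p|+Q^{-1/2}\sum_b\sqrt{p_b}+\sqrt{nd/Q}\Big).$$

  By (19), $B_S(p',p)\le\theta B<\theta d/\beta$. Dividing by $d$ and using $\theta\le J$, we get

$$d\le\frac{10\theta|p|+W(p)/2}\beta+\frac{2J}\beta\sqrt{\frac{nd}Q}\le\frac{10\theta|p|+W(p)/2}\beta+\frac d2+\frac{2J^2n}{Q\beta^2}.$$

  Finally, $n/\beta\le k$ and $J^2k\le Q$, so the last term is at most $2/\beta$. Rearranging gives (6). ■

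## B. Profiles of Small Rank

**Proof of Lemma 6** Restrict attention to the support of $\bar q$, of size $m\le Q$. A profile with mean $\bar q$ is a coupling of the uniform law on $\Omega$ with $\bar q$. By linear programming duality for the transportation problem, the least value of the sum in the lemma is the maximum of

$$\operatorname{avg}_sY(s),\qquad\text{where}\quad Y(s)=\min_a\Big(\frac{\xi^s_a}{Q\bar q_a}-\psi_a\Big),$$

over all vectors $\psi$ with $\sum_a\bar q_a\psi_a=0$.

Fix such a $\psi$ and a real number $x\ge1$, and let $s$ be uniform. Put $p_a=\bar q_a(x+\psi_a)$, so that $\sum_ap_a=x$. Let $Z$ count the actions with $\xi^s_a\le Qp_a$. Then $Y>x$ if and only if $Z=0$.

If some $p_a\ge1$, then $Z>0$ surely. This is always the case when $x\ge m$.

Otherwise, each action is counted with probability at least $p_a-1/Q$, so $\mathbb EZ\ge x-1$. Pairwise independence gives $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. Combining this with $(\mathbb EZ)^2\le\Pr[Z>0]\,\mathbb EZ^2$, we obtain

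$$\Pr[Z=0]\le\frac1{1+\mathbb EZ}\le\frac1x.$$

Therefore $\mathbb EY\le1+\int_1^mdx/x\le1+\ln Q\le J$. ■

## C. The Size of the Tree

**Proof of Lemma 14** There are at most $2^{1-i}M$ nodes at height $i\ge1$, and each has a pool of size at most $(4i^2)^{\sqrt{i+1}}$. The constant

$$C_0=1+\sum_{i\ge1}(i+1)^2(4i^2)^{\sqrt{i+1}}\,2^{1-i}$$

is finite, and

$$\sum_x\alpha_{\operatorname{height}(x)}|U_x|\le\frac{C_0M}\ell,\qquad\sum_x|U_x|\le C_0M.\tag{20}$$

List the admissible trees by height and then by the degree of the root. Along this list, $M/\ell$ starts at 1, at most doubles at each step, and tends to infinity. For $k>4C_0$, take the first tree with $M/\ell\ge k/(4C_0)$. It satisfies

$$\frac k{4C_0}\le\frac M\ell\le\frac k{2C_0}.\tag{21}$$

Let $D=\lfloor\log_2(k/2)\rfloor$. The first inequality of the lemma follows from (20) and (21).

Since $\sqrt{\ell!}\le M\le k\ell$, we have $\ell=O(\ln k/\ln\ln k)$. For large $k$, this gives

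$$|A|\le\frac{k(1+\ell)}2\le k\ln k,\qquad MD\le k\ell D\le k\ln^2k.$$

Finally, $MD/\ell^2\ge\dfrac k{4C_0}\cdot\dfrac D\ell$, and $D/\ell=\Omega(\ln\ln k)$. ■
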